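# Exactly Fair, Low-Cost Hierarchical Clustering under Noisy Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Knittel et al. [2023b] make any hierarchical clustering approximately fair while increasing Dasgupta's [2016] cost by a polylogarithmic factor. They leave its behavior beyond the worst case open. We determine how far such black-box results can be pushed toward *exact* fairness when the data is noisy. An adversary chooses a hierarchy on $n$ points and $\lambda=O(1)$ equal color classes, and each color is then redrawn with probability $\sigma\le 1/2$. The best possible loss is

$$\min\left\{n^{1-1/\lambda},\ \frac1\sigma+\left(\frac n\sigma\right)^{1/3}\right\}.$$

This is tight up to constants for two colors. For more colors, a factor of $\log n$ remains only in an intermediate range of $\sigma$. In particular, constant noise lowers the loss to $\Theta(n^{1/3})$ for every fixed number of colors. No algorithm improves on this, even with access to the similarities and unlimited time.

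## 1 Introduction

A hierarchical clustering describes a dataset at all resolutions at once. When the points are people, we may want each cluster to represent protected groups in proportion to their sizes. Chierichetti et al. [2017] introduced this constraint for flat clustering, and Ahmadian et al. [2020] extended it to hierarchies.

Sometimes the proportions should be exact. Consider a study that arranges its participants into nested strata of similar people and compares several demographic groups. For the comparison to be matched at every resolution, each stratum needs equally many members of each group. Group membership may be strongly correlated with the features that define the strata, but it is rarely determined by them. One might hope that this randomness makes exact matching cheap.

We measure quality by Dasgupta's [2016] cost, which has an $O(\sqrt{\log n})$-approximation without fairness [Charikar and Chatziafratis, 2017]. Ahmadian et al. [2020] achieved exact fairness for two equal colors within a factor of $O(n^{5/6}\log^{5/4}n)$ of the unconstrained optimum. By letting the proportions drift, Knittel et al. [2023a] obtained an arbitrarily small polynomial factor, and Knittel et al. [2023b] obtained a polylogarithmic one. Both of these algorithms are deterministic black boxes: they modify a given hierarchy without reading the similarities. The former paper also gives a polylogarithmic factor for independently drawn colors, again with slack in the proportions. The latter lists average-case behavior among its limitations. More recently, Maity and Das [2026] studied individual fairness, which is a different constraint.

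These results do not say whether slack is needed on inputs that are not finely tuned. We answer this through smoothed analysis [Spielman and Teng, 2004].

### 1.1 Our Contributions

We find the optimal polynomial loss for every fixed number of colors and every noise rate up to $1/2$.

**Theorem 1 (High-Level).** *With $\lambda=O(1)$ equal color classes and noise rate $\sigma$, the best cost factor with which a deterministic black box can make a hierarchy exactly fair is as follows.*

| Noise rate | Optimal factor |
|---|---|
| $\sigma\le n^{-(1-1/\lambda)}$ | $\Theta(n^{1-1/\lambda})$ |
| $n^{-(1-1/\lambda)}\le\sigma\le n^{-1/2}\log^{3/2}n$ | between $\Omega(1/\sigma)$ and $O(\log n/\sigma)$ |
| $n^{-1/2}\log^{3/2}n\le\sigma\le 1/2$ | $\Theta((n/\sigma)^{1/3})$ |

*The upper bounds are achieved in polynomial time. When $\sigma\ge n^{-1/2}\log^6n$, the ratio of the exactly fair optimum to the unconstrained optimum can itself be $\Omega((n/\sigma)^{1/3})$.*

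Thus constant noise removes the number of colors from the exponent, but it does not restore a polylogarithmic factor. We also prove that a polylogarithmic factor needs slack at least $1/\mathrm{polylog}(n)$, even when half of the colors are redrawn.

To see where the cube root comes from, note that a black box with loss $k$ must keep subtrees of size about $n/k$ whole at the root. One such subtree can hold a color surplus of $n/k$, which cannot be shared. Noise gives each of the $k$ subtrees a surplus of about $\sqrt{\sigma n/k}$, so the best assignment corrects about $\sqrt{\sigma nk}$. The two quantities meet at $k=(n/\sigma)^{1/3}$.

For the upper bound, we must make this correction exact, in all colors and at all levels, without knowing which points were perturbed. For the lower bound, we must stop a weight-aware algorithm from collecting noise more cheaply out of smaller subtrees.

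## 2 Preliminaries

### 2.1 The Vanilla Problem

Let $V$ be a set of $n$ points with nonnegative similarities $w$ on its pairs, which we call edges. A hierarchy $T$ is a rooted tree with leaf set $V$ whose internal nodes have at least two children. We identify a node with its cluster of leaves. Let $n_T(e)$ be the size of the smallest cluster containing both endpoints of $e$.

**Definition 1** (Dasgupta [2016]). The **cost** of $T$ is $\mathrm{cost}(T)=\sum_e w(e)\,n_T(e)$. Its minimum over all hierarchies is $\mathrm{OPT}$.

We assume the input hierarchy is binary, since refining a hierarchy does not increase its cost.

**Definition 2.** The **stretch** of $T'$ relative to $T$ is $\max_e n_{T'}(e)/n_T(e)$.

The stretch is the least $K$ such that $\mathrm{cost}(T')\le K\cdot\mathrm{cost}(T)$ for all $w$. It is therefore exactly the guarantee of a deterministic algorithm that does not read $w$. The edge-by-edge analyses of Knittel et al. [2023a,b] bound this quantity.

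### 2.2 Fairness Constraints and Noise

Throughout, $\lambda\ge2$ is fixed, $d=\lambda-1$, and $n$ is a sufficiently large multiple of $\lambda$. Hidden constants depend only on $\lambda$, and logarithms are base 2. For a coloring $\chi$, let $\chi_\ell(S)$ count the points of color $\ell$ in $S$. Write $\chi(S)\in\mathbb Z^\lambda$ for the vector of these counts.

**Definition 3.** A set $S$ is **$\delta$-fair** if $\big|\chi_\ell(S)-|S|/\lambda\big|\le\delta|S|/\lambda$ for all $\ell$. A hierarchy is $\delta$-fair if its non-singleton clusters are $\delta$-fair and no node has both leaf and non-leaf children. **Exactly fair** means $0$-fair.

This is the definition of Knittel et al. [2023b] with $\alpha_\ell=(1-\delta)/\lambda$ and $\beta_\ell=(1+\delta)/\lambda$.

**Definition 4.** An adversary fixes $T$, $w$, and a **base coloring** $\chi^0$ with $n/\lambda$ points of each color. Independently, each point receives a uniformly random color with probability $\sigma$ and otherwise keeps its base color. The **$\sigma$-smoothed coloring** $\chi$ is the result, conditioned on having $n/\lambda$ points of each color.

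The conditioning ensures that an exactly fair hierarchy exists. "With high probability" means with probability $1-n^{-\omega(1)}$. The following lemma lets all later proofs treat the colors as independent.

**Lemma 1.** *The conditioning event has probability at least $(n+1)^{-\lambda^2}$. Hence any event that holds with high probability before conditioning also does so afterwards.*

### 2.3 Tree Blocks

Order $V$ as the leaves of $T$ from left to right. An *interval* is a set of consecutive points.

**Definition 5.** For an integer $s\ge1$, the **$s$-blocks** are the maximal clusters of $T$ with at most $s$ points. The **$s$-pieces** of a set $C$ are its nonempty intersections with the $s$-blocks.

The $s$-blocks are intervals that partition $V$, and an edge between two of them has $n_T(e)>s$. So if we split a cluster $C$ while keeping its $s$-pieces whole, each edge separated there has stretch at most $|C|/s$.

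Besides the standard inequalities of Chernoff, Bernstein, and McDiarmid, we use two published results.

**Fact 1** (Plagne and Tringali [2015], Theorem 4). *If more than $(2ds+1)^d$ vectors in $\{-s,\dots,s\}^d$ sum to zero, then so does a nonempty proper subfamily.*

**Fact 2** (Hobby and Rice [1965]). *Given $k$ integrable functions on a real interval, one can cut the interval in at most $k$ places and select some of the parts so that they carry exactly half of every integral.*

Fact 2 is the continuous form of necklace splitting. The idea of applying it along the leaves of a decomposition tree goes back to Bhatt and Leighton [1984].

## 3 Main Algorithm

We first state our result in full. With the convention $1/0=\infty$, let

$$\Phi=\min\left\{n^{1-1/\lambda},\ \frac1\sigma+\Big(\frac n\sigma\Big)^{1/3}\right\},\qquad \Phi^+=\min\left\{n^{1-1/\lambda},\ \frac{\log n}\sigma+\Big(\frac n\sigma\Big)^{1/3}\right\}.$$

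**Theorem 2.** *Let $\sigma\in[0,1/2]$, and let the coloring be $\sigma$-smoothed.*

1. *For every $T$ and $\chi^0$, Algorithm 1 returns an exactly fair hierarchy in polynomial time. It is deterministic and reads only $T$, $\chi$, and $\sigma$. With high probability its stretch is $O(\Phi^+)$, and $O(\Phi)$ if $\lambda=2$.*
2. *There are $T$ and $\chi^0$ for which, with high probability, every exactly fair hierarchy has stretch $\Omega(\Phi)$.*
3. *For every $\delta\in[0,1)$, there are $w$ and $\chi^0$ for which, with high probability, every $\delta$-fair hierarchy has cost*
$$\Omega\left(\min\left\{\Big(\frac n\sigma\Big)^{1/3},\ \frac{\sqrt n}{\log^2n},\ \frac1\delta\right\}\right)\cdot\mathrm{OPT}.$$

For constant $\sigma>0$, applying the first part to the tree of Charikar and Chatziafratis [2017] gives an exactly fair $O(n^{1/3}\sqrt{\log n})$-approximation. This section develops the algorithm, and Section 4 gives the lower bounds. Full proofs are in Appendix B.

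### 3.1 Splitting without Noise

We begin with the procedure for small clusters. If a fair cluster has enough pieces, Fact 1 finds a fair union of some of them, whatever the colors are.

**Lemma 2.** *For any coloring and any nonempty exactly fair set $C$, we can find in polynomial time an exactly fair hierarchy on $C$ with stretch $O(|C|^{1-1/\lambda})$.*

### 3.2 Absorbing the Error

Large clusters are split approximately and then corrected. The correction uses pairs of sets of equal size. The two sets in a pair go to opposite sides, and we choose which goes where. We borrow the name from the absorbing method of Rödl et al. [2006]. Let $L$ be the lattice of vectors in $\mathbb Z^\lambda$ whose coordinates sum to zero.

**Definition 6.** An **$s$-absorber** is a family of pairs $(P_j,Q_j)$ with the following properties.

- The sets are pairwise disjoint unions of $s$-blocks, and $|P_j|=|Q_j|$ is divisible by $\lambda$.
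- With $\Delta_j=\chi(P_j)-\chi(Q_j)$, every $y\in L$ satisfying $\|y-\frac12\sum_j\Delta_j\|_\infty\le4\lambda s$ is a subset sum of the $\Delta_j$.

**Lemma 3.** *Let $\sigma>0$. There is a constant $C_1\ge1$ such that, with high probability, for every integer $s\ge n^{1/(3\lambda)}$, every interval of length at least*
$$r(s)=\left\lceil C_1\left(s/\sigma+s^{3/2}/\sqrt\sigma\right)\right\rceil$$
*contains an $s$-absorber.*

The adversary's contribution to a block can be much larger than the noise, so we first cancel it, in the spirit of the differencing method of Karmarkar and Karp [1982]. By pigeonhole, many small collections of blocks have identical base counts. Their differences are pure noise. Most of these differences bring us close to the target, and $\log^2n$ more hit it exactly.

That last step is a random subset sum problem [Lueker, 1998; Becchetti et al., 2022]. We use a lattice version of the volume-growth argument of da Cunha et al. [2022].

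**Lemma 4.** *Let $C$ be exactly fair, let $R\subseteq C$ contain an $s$-absorber, and let $F'\subseteq C\setminus R$ be a union of at most $p$ intervals. In polynomial time, without being given the absorber, we can partition $C$ into two exactly fair unions of $s$-pieces such that each part $A$ satisfies:*

1. $|A|\le|C|/2+2\lambda s$;
2. $|A\cap F'|\ge|F'|/2-2\lambda s$;
3. *$A\cap F'$ is a union of at most $p+3\lambda$ intervals.*

### 3.3 Fair Recursion

Using an absorber scatters its interval in a way that depends on the colors. We therefore maintain a *fresh* set $F\subseteq C$, made of a few long intervals, from which later absorbers are taken. Since Lemma 3 covers all intervals simultaneously, the dependence between levels causes no difficulty.

Let $K_0=60\lambda C_1$. Set $K=K_0(n/\sigma)^{1/3}$ if $\lambda=2$, and $K=K_0\big(\log n/\sigma+(n/\sigma)^{1/3}\big)$ otherwise. Let $m_i=n/2^i$ and $s_i=\lfloor m_i/K\rfloor$.

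> **Algorithm 1: $\mathrm{Absorb}(C,F,i)$**, first called on $(V,V,0)$.
>
> 1. If $m_i\le K^{\lambda/(\lambda-1)}$, return the hierarchy of Lemma 2 on $C$.
> 2. Let $R$ be the first $r(s_i)$ points of a longest interval in $F$.
> 3. Split $C$ into $A_1,A_2$ by Lemma 4, with $s=s_i$ and $F'=F\setminus R$.
> 4. Return the tree with root $C$ and subtrees $\mathrm{Absorb}(A_j,A_j\cap F',i+1)$ for $j=1,2$.
>
> If Step 2 fails, or Step 3 finds no split into nonempty parts, return the hierarchy of Lemma 2 on $C$.

**Lemma 5.** *Suppose the event of Lemma 3 holds. Then Steps 2 and 3 never fail, and every call at depth $i$ has $|C|\le2m_i$.*

The fraction of a cluster spent on the second term of $r(s_i)$ decreases geometrically with depth. The first term takes the same fraction at each level, which explains the logarithm in $\Phi^+$.

## 4 Lower Bounds

Both constructions rely on finding a large fair set near the top of any fair hierarchy.

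**Lemma 6.** *Let $T'$ be $\delta$-fair, and let $H\subseteq V$ have $|H|\ge n/2$. Then one of the following holds.*

- (a) *There is a set of more than $n/4$ points such that every edge touching it has $n_{T'}(e)>n/4$.*
- (b) *There is a $\delta$-fair set $S$ with $|H|/4\le|S\cap H|\le|H|/2$ such that every edge leaving $S$ has $n_{T'}(e)>n/4$.*

### 4.1 Black-Box Algorithms

We use $\lambda$ types of subtrees. The surplus of $q$ subtrees of one type is canceled by a single subtree of the next type, and the last type occurs only once. A fair union must take nearly the same fraction of each type, so it takes almost everything or almost nothing. This is a noise-resistant form of a long minimal zero-sum sequence, as studied by Plagne and Tringali [2015].

**Lemma 7.** *There are $T$ and $\chi^0$ for which, with high probability, every exactly fair hierarchy has stretch $\Omega(\Phi)$.*

### 4.2 Arbitrary Algorithms

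An algorithm that reads $w$ can afford to stretch a few light edges. It could detach small subtrees in which the noise happens to be favorable. We prevent this by placing weight at every scale. At depth $j$ inside a subtree, the noise has shrunk by $2^{-j/2}$, while our weights shrink only by $2^{-j/4}$. Collecting noise at small scales is then expensive, and the vanilla cost remains linear.

**Lemma 8.** *Let $M=\min\{(n/\sigma)^{1/3},\sqrt n/\log^2n,1/\delta\}$. There are $w$ and $\chi^0$ for which, with high probability, every $\delta$-fair hierarchy has cost $\Omega(M)\cdot\mathrm{OPT}$.*

## A Limitations

We assume a fixed number of equal color classes, and the exponent of the running time grows with $\lambda$. For $\lambda\ge3$, we do not know whether the logarithm in the middle row of Theorem 1 is necessary. The lower bound for arbitrary algorithms matches our upper bound only when $\sigma\ge n^{-1/2}\log^6n$.

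As in the earlier work, our benchmark is the input hierarchy or the unconstrained optimum. Our lower bounds do not rule out better approximations to the best *fair* hierarchy. The results are asymptotic, and we report no simulations.

## B Proofs

**Proof of Lemma 1.** For each color $a$, form the vector whose $i$th entry counts the points of base color $a$ and final color $a+i \pmod\lambda$. These $\lambda$ vectors are independent and identically distributed, and each has at most $(n+1)^\lambda$ possible values. With probability at least $(n+1)^{-\lambda^2}$, they all equal one fixed most likely value. The count of each final color is then the sum of that vector's entries, which is $n/\lambda$. ∎

**Proof of Lemma 2.** Let $m=|C|$ and $s=\lfloor m^{1/\lambda}/(3\lambda)\rfloor$. If $s=0$, then $m=O(1)$, and we make every point a child of $C$.

Otherwise, assign each $s$-piece $P$ the vector $(\chi_\ell(P)-\chi_\lambda(P))_{\ell\le d}$. These vectors lie in $\{-s,\dots,s\}^d$ and sum to zero. Their number is at least $m/s\ge(3\lambda)^\lambda s^d>(2ds+1)^d$. By Fact 1, $C$ splits into two nonempty exactly fair unions of pieces. A dynamic program over color-count vectors finds such a split. The edges it separates have stretch at most $m/s\le6\lambda m^{1-1/\lambda}$. We recurse on both parts. ∎

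**Proof of Lemma 3.** There are at most $n^3$ relevant choices of $s$ and of an interval $R$, so it suffices to treat one. For a large constant $u_0$, set
$$u=\max\{s,u_0/\sigma\},\qquad \rho=\lceil\sqrt{\sigma u}\rceil,\qquad g=|R|/u.$$
We will choose $u_0$ first and then $C_1\ge\sqrt{u_0}$. The hidden constants below depend on neither. The assumption $|R|\ge r(s)$ gives $|R|\ge(C_1/\sqrt{u_0})\,s\sqrt{u/\sigma}$. Also $\sigma u\le s$ for large $n$. Therefore
$$g\rho\ge (C_1/\sqrt{u_0})\,s,\qquad g\ge\sqrt s\ge n^{1/(6\lambda)},\qquad \rho\le\sqrt s+1.\tag{1}$$

*Step 1: canceling the base coloring.* The $s$-blocks contained in $R$ cover all but $2s$ of its points. Group them greedily into sets of size in $[u,2u)$. Among any $\lambda$ integers, some nonempty subfamily has sum divisible by $\lambda$. Repeatedly merging such subfamilies gives $\Omega(g)$ disjoint *chunks*, whose sizes lie in $[u,2\lambda u)$ and are divisible by $\lambda$.

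Let $t=7\lambda^2$. While half of the chunks are unused, they have $\Omega(n^{7\lambda/6})>(n+1)^\lambda$ subfamilies of size $t$. Two distinct ones must have the same base count vector. Delete their common chunks, call the two remaining unions $P_j$ and $Q_j$, and mark their chunks as used. This produces $\Omega(g)$ disjoint pairs with
$$\chi^0(P_j)=\chi^0(Q_j),\qquad u\le|P_j|=|Q_j|=O(u),\qquad \lambda\text{ dividing }|P_j|.$$
The pairs do not depend on the noise. Hence the vectors $\Delta_j\in L$ are independent and have mean zero.

*Step 2: each difference has a uniform component.* Identify $L$ with $\mathbb Z^d$ by dropping the last coordinate, and let $U=\{-2\rho,\dots,2\rho\}^d$. We claim that
$$\Pr[\Delta_j=x]=\Omega(\rho^{-d})\quad\text{for every }x\in U.\tag{2}$$

Let $a$ be the most frequent base color in $P_j$, and let $P'$ be its $N\ge u/\lambda$ points there. Write $\Delta_j=\chi(P')+Z$, where $Z$ is independent of $\chi(P')$. The vector $\chi(P')$ is multinomial. Its mean $\nu$ has $\nu_\ell=\sigma N/\lambda=\Theta(\rho^2)$ for $\ell\ne a$, and $\nu_a$ is at least as large.

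The vector $Z$ has mean $-\nu$, and each coordinate has variance $O(\sigma u)$. By Chebyshev's inequality, $\|Z+\nu\|_\infty=O(\rho)$ with probability at least $1/2$. Fix such a $Z$. Viewing $x$ in $L$, the vector $z=x-Z$ is integral, has coordinate sum $N$, and satisfies $\|z-\nu\|_\infty=O(\rho)$. Its entries are positive if $u_0$ is large enough. Stirling's formula gives
$$\Pr[\chi(P')=z]=\Omega\left(\sqrt{N\Big/\prod_\ell z_\ell}\right)\exp\Big(-\sum_\ell z_\ell\ln(z_\ell/\nu_\ell)\Big).$$
The sum in the exponent is at most $\sum_\ell(z_\ell-\nu_\ell)^2/\nu_\ell=O(1)$. Moreover, $z_a\le N$ and $z_\ell=O(\rho^2)$ for $\ell\ne a$. This proves (2).

By (2), the law of $\Delta_j$ is a mixture that gives constant weight to the uniform distribution on $U$. Enlarge the probability space to record which component each $\Delta_j$ came from. With high probability, $\Omega(g)$ of them came from the uniform component. Given this record, these vectors are independent and uniform on $U$. We discard the other pairs.

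*Step 3: hitting nearby targets.* Call the first $\lceil\log^2n\rceil$ remaining vectors *fine*. Let $W=\{-\rho,\dots,\rho\}^d$. Start with $A=\{0\}$, and for each fine vector $\Delta$ replace $A$ by $A\cup((A+\Delta)\cap W)$. Every member of $A$ is a subset sum of the fine vectors seen so far.

Let $f=|A|/|W|$. In one step, each point of $W\setminus A$ is added with probability $|A|/|U|\ge2^{-d}f$. So the expected increase in $f$ is at least $2^{-d}f(1-f)$. The increase never exceeds $\min\{f,1-f\}\le2f(1-f)$. Thus, whatever the past, the increase is at least $2^{-d-1}f(1-f)$ with probability at least $2^{-d-2}$.

Such a step multiplies $f$ by at least $1+2^{-d-2}$ if $f\le1/2$. Otherwise it multiplies $1-f$ by at most $1-2^{-d-2}$. Since $|W|=n^{O(1)}$, we have $A=W$ after $O(\log n)$ such steps. This fails with probability $e^{-\Omega(\log^2n)}$.

*Step 4: approaching distant targets.* Call a non-fine vector $x$ *coarse in direction $\ell\in[d]$* if
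$$\frac{\rho}{2d}\le x_\ell\le\frac\rho d\qquad\text{and}\qquad|x_{\ell'}|\le\frac{\rho}{4d^2}\ \text{ for all }\ell'\in[d]\setminus\{\ell\}.$$
For large $u_0$ this has constant probability. So with high probability there are $\Omega(g)$ coarse vectors in each direction. Our absorber consists of the fine and coarse pairs.

Let $\theta\in\mathbb R^d$, and let $\ell$ maximize $|\theta_\ell|$. Every coarse vector $x$ in direction $\ell$ has $|\langle\theta,x\rangle|\ge|\theta_\ell|\rho/(4d)\ge\rho\|\theta\|_1/(4d^2)$. By (1), for large enough $C_1$,
$$\tfrac12\sum_{j\text{ coarse}}|\langle\theta,\Delta_j\rangle|\ge5\lambda s\,\|\theta\|_1 .$$
The left side is the support function, about its center, of the convex set $\{\sum_{j\text{ coarse}}t_j\Delta_j:t_j\in[0,1]\}$. Hence this set contains the $\ell_\infty$ ball of radius $5\lambda s$ about its center.

Now let $y$ be a target from Definition 6. Half the sum of the fine vectors has norm at most $\rho\lceil\log^2n\rceil\le s$, so $y$ lies in that ball. Write $y=\sum_{j\text{ coarse}}t_j\Delta_j$, choosing a vertex of the polytope of solutions. At most $d$ coefficients are fractional. Thus $y-\sum_{t_j=1}\Delta_j$ is an integer vector of norm at most $d\cdot\rho/d=\rho$. By Step 3, it is a subset sum of the fine vectors. ∎

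**Proof of Lemma 4.** Let $G$ be the union of the absorber's sets, and view the points of $V$ as consecutive unit segments. Apply Fact 2 to $\lambda+1$ functions: the indicator of each color within $C\setminus G$, and the indicator of $F'$. Move each cut to the left end of its $s$-block. Let $A_0$ be the selected part of $C\setminus G$.

Take a minimal family of pieces of $A_0$ whose total size is congruent to $|A_0|$ modulo $\lambda$. It has fewer than $\lambda$ members, since otherwise we could remove a nonempty subfamily whose size is divisible by $\lambda$. Delete these pieces from $A_0$, so that $\lambda$ divides $|A_0|$.

Together, the two adjustments change the selection on length at most $2\lambda s$. So $|A_0|$ and $|A_0\cap F'|$ are within $2\lambda s$ of $|C\setminus G|/2$ and $|F'|/2$, respectively. Likewise,
$$\eta=\chi(A_0)-\tfrac12\chi(C\setminus G)\quad\text{has}\quad\|\eta\|_\infty\le2\lambda s.$$
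The selection has at most $(\lambda+1)+2(\lambda-1)<3\lambda$ boundaries.

For an index set $X$, let $A=A_0\cup\bigcup_{j\in X}P_j\cup\bigcup_{j\notin X}Q_j$. Its size is divisible by $\lambda$ and does not depend on $X$. Both $A$ and $C\setminus A$ satisfy the three listed conditions. They are exactly fair if $\sum_{j\in X}\Delta_j$ equals
$$y=\frac{|A|}\lambda\mathbf 1-\chi(A_0)-\sum_j\chi(Q_j)\in L.$$
Since $\chi(C)$ is a multiple of $\mathbf 1$, we have $y-\frac12\sum_j\Delta_j=\bar\eta\mathbf 1-\eta$, where $\bar\eta$ is the average coordinate of $\eta$. This has norm at most $4\lambda s$, so the absorber supplies a suitable $X$.

To find a split with these properties, scan the pieces of $C$ from left to right by dynamic programming. The state records $\chi(A)$, $|A\cap F'|$, the number of intervals of $F'$ on each side, and the side of the last piece. There are $n^{O(\lambda)}$ states. ∎

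**Proof of Lemma 5.** Let $I\le\log n$ be the depth at which Step 1 stops the recursion, and assume $I\ge1$. Since $K\ge n^{1/3}$, every $i<I$ has
$$s_i\ge\lfloor K^{1/(\lambda-1)}\rfloor\ge n^{1/(3\lambda)},$$
so Lemma 3 applies to $s_i$. Let $\epsilon_i=r(s_i)/m_i$. We claim that
$$\epsilon_i\le\frac{4C_1}{K_0}\left(\frac1{\log n}+2^{-i/2}\right).\tag{3}$$
The second term of $r(s_i)$ satisfies
$$\frac{s_i^{3/2}}{\sqrt\sigma\, m_i}\le2^{-i/2}\sqrt{\frac n{\sigma K^3}}\le\frac{2^{-i/2}}{K_0}.$$
If $\lambda\ge3$, the first term satisfies $s_i/(\sigma m_i)\le1/(\sigma K)\le1/(K_0\log n)$. If $\lambda=2$, then $n>K^2$ gives $\sigma K>K_0^3$. Thus $\sigma s_i\ge\sigma\lfloor K\rfloor\ge1$, and the first term is at most the second. This proves (3).

With $K_0=60\lambda C_1$, inequality (3) gives
$$\sum_{i<I}\epsilon_i\le\frac14\qquad\text{and}\qquad(i+1)\epsilon_i\le\frac1{6\lambda}\quad(i<I).$$
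We show by induction that, at depth $i$, the set $F$ is a union of at most $1+3\lambda i$ intervals and
$$|C|\le m_i\Big(1+\frac{4\lambda i}K\Big),\qquad|F|\ge m_i\Big(1-\sum_{j<i}\epsilon_j-\frac{4\lambda i}K\Big).$$
This holds at the root. Since $4\lambda\log n/K\le1/4$, it implies $|C|\le2m_i$ and $|F|\ge m_i/2$. For $i<I$, the set $F$ therefore contains an interval of length at least $m_i/(6\lambda(i+1))\ge r(s_i)$, and Step 2 succeeds.

The interval $R$ contains an absorber, and removing it from $F$ does not increase the number of intervals. Lemma 4, with $2\lambda s_i\le4\lambda m_{i+1}/K$, now gives the invariant for both children. In particular, both are nonempty. ∎

**Proof of Lemma 6.** Let $C$ be the lowest cluster containing more than half of $H$, so $|C|>n/4$. If its children are leaves, then $C$ satisfies (a).

Otherwise its children are $\delta$-fair, and each contains at most half of $H$. If one contains at least a quarter of $H$, take it as $S$. If none does, add children to $S$ until it first contains a quarter of $H$. A disjoint union of $\delta$-fair sets is $\delta$-fair, and every edge leaving $S$ has its lowest common ancestor at or above $C$. This gives (b). ∎

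**Proof of Lemma 7.** *Construction.* For a small constant $c>0$, let
$$q=\lfloor(c\Phi)^{1/d}\rfloor,\qquad B=1+q+\dots+q^d,\qquad x=\Big\lfloor\frac n{\lambda qB}\Big\rfloor,\qquad s=qx.$$
Since $\Phi\ge n^{1/3}$, we have $q=n^{\Omega(1)}$ and $2^{-d}c\Phi\le B\le2c\Phi$. Since $\Phi\le n^{d/\lambda}$, we have $\lambda qB\le2\lambda q^\lambda\le2\lambda cn\le n$. Thus $x\ge1$.

For each $j\in[\lambda]$, create $q^{\lambda-j}$ *groups* of type $j$. Such a group has $s$ points of each base color, with two exceptions:

- if $j<\lambda$, it has $s+x$ points of color $j$;
- if $j>1$, it has no points of color $j-1$.

The surplus $xq^{\lambda-j}$ of each color $j<\lambda$ equals its deficit $sq^{\lambda-j-1}$. So the union $H$ of these groups has $sB$ points of each color, and $n/2\le|H|=\lambda sB\le n$.

Put the remaining points in at most $B$ further groups, each exactly fair under $\chi^0$ and of size at most $\lambda s$. All groups have between $2$ and $(\lambda+1)s$ points. Let $T$ be any binary hierarchy in which every group is a cluster.

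*Base imbalance.* Call a union of groups $S$ a *candidate* if $1/4\le|S\cap H|/|H|\le1/2$. Let $f_j$ be the fraction of type-$j$ groups in $S$. For $j<\lambda$,
$$\chi^0_j(S)-\chi^0_\lambda(S)=xq^{\lambda-j}(f_j-f_{j+1}).$$
The ratio $|S\cap H|/|H|$ is a weighted average of the $f_j$, and $f_\lambda\in\{0,1\}$. Hence some $f_j$ differs from $f_\lambda$ by at least $1/4$, and two consecutive fractions differ by at least $1/(4\lambda)$. Every candidate therefore has a color $j$ with
$$|\chi^0_j(S)-\chi^0_\lambda(S)|\ge s/(4\lambda).\tag{4}$$

*The noise repairs no candidate.* First suppose $\sigma\le n^{-1/2}$. Then $\Phi\le2/\sigma$, so $s\ge n/(2\lambda B)\ge\sigma n/(8\lambda c)$. By (4), making any candidate exactly fair requires at least $s/(8\lambda)$ redrawn points. For small $c$ this is at least $6\sigma n$. By Chernoff's inequality, so many points are redrawn with probability at most $2^{-s/(8\lambda)}=n^{-\omega(1)}$.

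Now suppose $\sigma>n^{-1/2}$. Then $B\le4c(n/\sigma)^{1/3}\le4c\sqrt n$. Fix a candidate and a color $j$ as in (4). The difference $\chi_j(S)-\chi_\lambda(S)$ is a sum of independent terms in $[-1,1]$, with total variance at most $4\sigma n$. Its mean is $1-\sigma$ times its base value, and so has magnitude at least $s/(8\lambda)$. By Bernstein's inequality and $s\ge n/(2\lambda B)$, it vanishes with probability at most
$$\exp\Big(-\Omega\Big(\min\Big\{\frac{s^2}{\sigma n},\,s\Big\}\Big)\Big)\le\exp\big(-\Omega(B/c^2)\big),$$
where the hidden constants do not depend on $c$. For small $c$ this is at most $e^{-3B}$. There are at most $2^{2B}$ candidates, so with high probability none is exactly fair.

*Conclusion.* Apply Lemma 6 to an exactly fair $T'$. In case (b), $S$ cannot be a union of groups. So in either case, some edge inside a group has $n_{T'}(e)>n/4$. Its stretch is at least $n/(4(\lambda+1)s)\ge B/6=\Omega(\Phi)$. ∎

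**Proof of Lemma 8.** Let $c\le1/200$ be a small constant. If $cM<64\lambda$, then $M=O(1)$ and the claim is trivial. Otherwise, let $k\ge32\lambda$ be the largest power of two not exceeding $cM$. Put $m=n/k$ and $\tau=m/k$. Then
$$\sigma k^3\le c^3n,\qquad k^2\log^4n\le c^2n,\qquad\delta n\le cm.\tag{5}$$

*The weights.* Build $T$ by repeatedly halving $V$ as evenly as possible. Call its $k$ clusters at depth $\log k$ *regions*. Each has between $m/2$ and $2m$ points.

Let $v$ be an internal node lying $j\ge0$ levels below the root of its region, so $|v|\le2m/2^j$. Spread total weight
$$W_v=2^{-j/4}+1/\log n$$
uniformly over the edges between its two children. Let $R_0$ be the leftmost region, and let $b=|R_0|\le n/(16\lambda)$. Add weight $k/b^2$ to every edge inside $R_0$. Edges between regions have weight zero. (If positive weights are required, adding $n^{-3}$ to every edge changes none of the estimates.)

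The nodes at each level have total size at most $n$. Therefore
$$\mathrm{OPT}\le\mathrm{cost}(T)\le n\sum_{j\le\log n}\big(2^{-j/4}+1/\log n\big)+kb/2=O(n).$$

*The colors.* Let $\psi(p)$ be $1$ if $p$ has color 1, $-1$ if it has color 2, and $0$ otherwise. Define $\psi^0$ in the same way for base colors, and extend functions on points to sets by summation.

Give all of $R_0$ base color 2. The remaining base colors then have average $\psi^0$-value $b/(n-b)$. Arrange them on $V\setminus R_0$ so that all prefix sums of $\psi^0-b/(n-b)$ lie in $[-2,2]$. This is done by choosing a nonpositive next term when the current sum is nonnegative, and a positive one otherwise.

Define $\mu(p)=-(1-\sigma)$ on $R_0$ and $\mu(p)=(1-\sigma)b/(n-b)$ elsewhere. Let $\xi=\psi-\mu$. Since $\mathbb E\psi=(1-\sigma)\psi^0$, every node $v$ within a region satisfies
$$|\mathbb E\,\xi(v)|\le4,\qquad\mathrm{Var}\,\xi(v)\le4\sigma|v|.\tag{6}$$

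*Collecting noise requires cutting weight.* In the sums below, $R$ ranges over regions and $v$ ranges over the internal nodes within them, including their roots. For $v$ with children $v',v''$, let $Y_v=|\xi(v')|+|\xi(v'')|$. Define
$$Z=\sum_R|\xi(R)|+\sum_v(Y_v-\tau W_v)_+ .$$
We claim that every $S\subseteq V$ satisfies
$$|\xi(S)|\le Z+\tau\,w(S,V\setminus S).\tag{7}$$
For any node, let $f_v=|S\cap v|/|v|$. Telescoping down the tree gives
$$\xi(S)=\sum_Rf_R\,\xi(R)+\sum_v\big[(f_{v'}-f_v)\xi(v')+(f_{v''}-f_v)\xi(v'')\big].$$
The fraction of edges between $v'$ and $v''$ that $S$ cuts is
$$\pi_v=f_{v'}(1-f_{v''})+f_{v''}(1-f_{v'})\ge|f_{v'}-f_{v''}|.$$
Since $f_v$ lies between $f_{v'}$ and $f_{v''}$, each bracket has magnitude at most $\pi_vY_v\le(Y_v-\tau W_v)_++\tau W_v\pi_v$. Summing proves (7).

*Bounding $Z$.* The hidden constants in this step do not depend on $c$. By (5) and (6),
$$\mathbb E\sum_R|\xi(R)|\le4k+\sqrt{8\sigma nk}=O(cm).$$
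Let $Y'_v$ be defined like $Y_v$, with $\xi-\mathbb E\xi$ in place of $\xi$. Then $Y_v\le Y'_v+8$. A sum of independent centered terms bounded by 2, with total variance $a$, has fourth moment at most $3a^2+4a$. Hence $\mathbb E(Y'_v)^4=O(\sigma^2|v|^2+\sigma|v|)$.

Also $\tau W_v\ge\tau/\log n\ge16$. Using $(y-\theta)_+\le y^4/\theta^3$ with $\theta=\tau W_v/2$, we get
$$\mathbb E(Y_v-\tau W_v)_+=O\left(\frac{\sigma^2|v|^2+\sigma|v|}{\tau^3W_v^3}\right).$$
For the first term we use $W_v\ge2^{-j/4}$, and for the second we use $W_v\ge1/\log n$. Summing over $v$ and applying (5) gives
$$O\left(\frac{\sigma^2nm}{\tau^3}\sum_j2^{-j/4}+\frac{\sigma n\log^4n}{\tau^3}\right)=O(c^6m+c^5k).$$
Thus $\mathbb EZ\le m/200$ for small $c$.

Changing one color changes $Z$ by $O(\log n)$, and $m\ge\sqrt n\log^2n$. McDiarmid's inequality therefore gives
$$\Pr[Z>m/100]\le\exp\Big(-\Omega\Big(\frac{m^2}{n\log^2n}\Big)\Big)=n^{-\omega(1)}.$$

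*Conclusion.* Assume $Z\le m/100$, and apply Lemma 6 with $H=V$ to a $\delta$-fair hierarchy $T'$. We show that edges of total weight at least $k/100$ have $n_{T'}(e)>n/4$.

In case (a), every point has weighted degree at least $1/(2m)$ from the top split of its region. The edges touching $n/4$ points thus weigh at least $k/16$.

In case (b), let $f=|S\cap R_0|/b$. If $f\in[0.1,0.9]$, then $S$ cuts weight at least $f(1-f)k\ge0.09k$ inside $R_0$. Otherwise, note that $f'=|S\setminus R_0|/(n-b)$ lies in $[0.2,0.6]$, because $b\le n/32$. Hence
$$|\mu(S)|=(1-\sigma)\,b\,|f'-f|\ge m/40.$$
Fairness gives $|\psi(S)|\le\delta n\le m/200$, so $|\xi(S)|\ge m/50$. By (7), $w(S,V\setminus S)\ge m/(100\tau)=k/100$.

In all cases, $\mathrm{cost}(T')\ge nk/400=\Omega(M)\cdot\mathrm{OPT}$. ∎

**Proof of Theorem 2.** Every split made by Algorithm 1 is exactly fair and takes polynomial time, and there are fewer than $n$ splits. If $K\ge n^{1-1/\lambda}$, which includes the case $\sigma=0$, the algorithm applies Lemma 2 at the root. Its stretch is then $O(n^{1-1/\lambda})$.

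Otherwise, assume the event of Lemma 3. By Lemma 5, an edge separated in Step 3 at depth $i$ has stretch at most $2m_i/s_i\le4K$. Every other edge lies in a set of size at most $2K^{\lambda/(\lambda-1)}$ that is passed to Lemma 2, and so has stretch $O(K)$.

The stretch is therefore $O(\min\{K,n^{1-1/\lambda}\})$, which proves the first part. The other two parts are Lemmas 7 and 8. Lemma 1 transfers all three to the conditioned distribution. Theorem 1 follows by comparing the terms of $\Phi$, $\Phi^+$, and $M$. ∎
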